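# A short proof of the Chen–Yuan theorem on quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Yuan proved that if the maximum of three real quadratic forms is nonnegative everywhere, then some convex combination of their matrices has at most one negative eigenvalue. We give an elementary proof, based on one minimization over the unit sphere and the sign change of a $3\times 3$ determinant. Replacing the sign change by the degree modulo 2, we obtain the bound $r-2$ for any $r\ge 2$ real forms with nonnegative maximum, as Chen and Yuan conjectured.

**Key words.** quadratic forms – convex combination – negative eigenvalues – Yuan's lemma

## 1. Introduction

The subject of this note is the following theorem of Chen and Yuan [4, Theorem 4].

**Theorem 1.** *Suppose that the symmetric matrices $C_1,C_2,C_3\in\mathbb R^{n\times n}$ satisfy*

$$\max\{y^TC_1y,\ y^TC_2y,\ y^TC_3y\}\ge 0,\qquad \forall y\in\mathbb R^n. \tag{1}$$

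*Then some convex combination of $C_1,C_2,C_3$ has at most one negative eigenvalue.*

For two forms the combination can be taken positive semi-definite. This is Yuan's lemma [12], which arose in the study of a trust region subproblem with two quadratic constraints. For three forms one negative eigenvalue may be unavoidable [4].

The proof in [4] works with the weights of the combination. It reduces (1) to a constrained quadratic problem, maximizes the second smallest eigenvalue of $C_1+\alpha C_2+\beta C_3$ over $\alpha,\beta\ge0$, and treats three positions of the maximizer, the last with subcases. It uses Yuan's lemma, Brickman's convexity theorem, a theorem of Moré, and two eigenvalue perturbation lemmas whose proofs are omitted.

We know of no later proof of Theorem 1. Haeser [5], Song and Xia [11], and Ai, Liang and Yuan [3] obtain a positive semi-definite combination under additional hypotheses. Hoang and Nguyen [6] characterize the convexity of the joint range of three forms enlarged by the nonnegative orthant. By their result, under (1) this set is convex only when a positive semi-definite convex combination exists. A much more general link between inertia and systems of quadratic inequalities is the spectral sequence of Agrachev and Lerario [1]; see also [2, Chapter 20] for index conditions on quadratic maps. We use none of these results.

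In this note we minimize over vectors and read the weights off the minimizer. The closest precedents are the bounds of Yuan [12] and of Peng and Yuan [10] on the negative eigenvalues of the Hessian of a Lagrangian. The idea of using the global optimality of a point to bound the inertia is taken from them. Producing multipliers by a quadratic penalty is also a classical device (see McShane [8]). Here it removes all discussion of active constraints and multiple eigenvalues, and Theorem 1 follows from one short lemma and the intermediate value theorem. Afterwards we use the same lemma to prove the conjecture on $r$ forms stated at the end of [4].

All matrices below are real and symmetric, eigenvalues are counted with multiplicity, and $\|\cdot\|$ is the Euclidean norm. We write $\mathrm{co}(C_1,\dots,C_r)$ for the convex hull of $C_1,\dots,C_r$, and $z_+$ for the vector with components $\max\{z_i,0\}$.

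## 2. Results and their proofs

We begin with matrices $C_1,\dots,C_r\in\mathbb R^{n\times n}$ satisfying the strict inequality

$$\max_{1\le i\le r} y^TC_iy>0,\qquad \forall y\ne0. \tag{2}$$

For $y\neq 0$ let $F(y)=(y^TC_iy/\|y\|^2)_{i=1}^r$. Since $F$ is continuous and invariant under scaling, some unit vector $x$ minimizes $\|F(y)_+\|$ over all $y\ne0$. Put

$$a=F(x),\qquad t=a_+,\qquad B(y,z)=\big(y^T(C_i-a_iI)z\big)_{i=1}^r. \tag{3}$$

Then $t\ge0$, and $t\ne0$ by (2). The map $B$ is symmetric and bilinear, and

$$B(x,x)=0,\qquad F(y)=a+\frac{B(y,y)}{\|y\|^2}. \tag{4}$$

**Lemma 1.** *Assume (2), and let $x,t,B$ be as above. If $d^T(\sum_i t_iC_i)d<0$, then the vectors $t$, $u=B(x,d)$ and $v=B(d,d)$ are linearly independent.*

*Proof.* Note that $t^Tv=d^T(\sum_i t_iC_i)d-\|t\|^2\|d\|^2<0$. For real $s$ near $0$, (4) gives

$$F(x+sd)=a+h,\qquad h=\frac{2su+s^2v}{\|x+sd\|^2}.$$

The minimality of $x$ and the componentwise inequality $a\le t$ yield $\|t\|\le\|(a+h)_+\|\le\|t+h\|$. Hence

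$$2t^Th+\|h\|^2\ge0. \tag{5}$$

The left side is $4s\,t^Tu+O(s^2)$, so $t^Tu=0$. If $u$ were zero, the left side would be $2s^2t^Tv+O(s^3)$, which is negative for small $s\ne0$. Thus $t$ and $u$ are orthogonal and nonzero.

If $t,u,v$ were dependent, we could therefore write $v=2\alpha u-\beta t$, with $\beta>0$ because $t^Tv<0$. The vector $y=d-\alpha x$ would satisfy

$$B(y,y)=v-2\alpha u=-\beta t.$$

In particular $y\neq0$, and $F(y)=a-ct$ with $c=\beta/\|y\|^2>0$. Since $t=a_+$, this gives $F(y)_+=\max\{1-c,0\}\,t$, which is shorter than $t$. This contradicts the choice of $x$. $\square$

*Proof of Theorem 1.* Assume first that (2) holds, with $r=3$. If $\sum_i t_iC_i$ had two negative eigenvalues, it would be negative definite on a two-dimensional subspace. By Lemma 1, the continuous function

$$d\mapsto\det\big(t,\ B(x,d),\ B(d,d)\big)$$

would have no zero on the unit circle of that subspace. This is impossible, because it changes sign when $d$ is replaced by $-d$. So $\sum_i t_iC_i/\sum_i t_i$ is the required combination.

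Under (1), the matrices $C_i+\varepsilon I$ satisfy (2) for every $\varepsilon>0$. Hence there is $D_\varepsilon\in\mathrm{co}(C_1,C_2,C_3)$ such that $D_\varepsilon+\varepsilon I$ has at most one negative eigenvalue. The convex hull is compact, so it contains a limit point of $D_\varepsilon$ as $\varepsilon\to0$. By continuity of the eigenvalues, this matrix has at most one negative eigenvalue. $\square$

*Remark 1.* Lemma 1 also gives Yuan's lemma. Three vectors in $\mathbb R^2$ are never independent, so for $r=2$ the matrix $t_1C_1+t_2C_2$ is positive semi-definite under (2). The same limit removes the strictness.

The proof of Theorem 1 is complete, and we turn to more than three forms. In place of the intermediate value theorem we need the following standard fact (see Milnor [9, §4]).

**Lemma 2.** *Let $G$ be a smooth map between two spheres of the same dimension $m\ge1$. Then $G$ has regular values, and each has finitely many preimages. The parity of their number, called the degree of $G$ modulo 2, is independent of the regular value and invariant under smooth homotopy.*

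The way we use Lemma 2 amounts to the known fact that a homogeneous quadratic map of a finite-dimensional real space into itself has a real eigenvector (Kaplan and Yorke [7]). We include the argument.

**Theorem 2.** *Let $r\ge2$, and suppose that the symmetric matrices $C_1,\dots,C_r\in\mathbb R^{n\times n}$ satisfy*

$$\max_{1\le i\le r}y^TC_iy\ge0,\qquad\forall y\in\mathbb R^n. \tag{6}$$

*Then some matrix in $\mathrm{co}(C_1,\dots,C_r)$ has at most $r-2$ negative eigenvalues.*

*Proof.* By Remark 1 we may take $r\ge3$. The matrices with at most $r-2$ negative eigenvalues form a closed set, so the limit argument in the proof of Theorem 1 allows us to assume (2). It then suffices to show that $\sum_i t_iC_i$ is not negative definite on any subspace $N$ of dimension $r-1$.

Suppose that it is. Let $P$ be the orthogonal projection of $\mathbb R^r$ onto $t^\perp$, and define

$$L(d)=PB(x,d),\qquad Q(d)=PB(d,d),\qquad d\in N.$$

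By Lemma 1, $L(d)$ and $Q(d)$ are linearly independent whenever $d\ne0$. Therefore

$$G_\theta(d)=\frac{(1-\theta)L(d)+\theta Q(d)}{\|(1-\theta)L(d)+\theta Q(d)\|},\qquad 0\le\theta\le1,$$

is a smooth homotopy of maps from the unit sphere of $N$ to the unit sphere of $t^\perp$. Both spheres have dimension $r-2\ge1$.

The linear map $L:N\to t^\perp$ is injective, hence bijective. So $G_0$ is a diffeomorphism, and its degree modulo 2 is $1$. On the other hand $G_1(-d)=G_1(d)$, so preimages under $G_1$ come in pairs and its degree modulo 2 is $0$. This contradicts Lemma 2. $\square$

*Remark 2.* The classical Hopf maps show that the bound $r-2$ is attained for $r=3,4,6,10$. Let $\mathbb K$ be the real numbers, complex numbers, quaternions or octonions, of real dimension $k=1,2,4,8$, and let $r=k+2$. For $y=(p,q)\in\mathbb K^2$ put

$$H(y)=(|p|^2-|q|^2,\ 2pq)\in\mathbb R^{k+1},$$

so that $\|H(y)\|=\|y\|^2$. Let $w_1,\dots,w_r$ be the vertices of a simplex containing the unit ball of $\mathbb R^{k+1}$. Then the forms $y^TC_iy=w_i^TH(y)-\|y\|^2$ satisfy (6).

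Every convex combination of these forms equals $w^TH(y)-\|y\|^2$ for some vector $w$. It is negative definite on the subspace $q=0$ if the first component of $w$ is nonpositive, and on the subspace $p=0$ otherwise. It therefore has at least $k=r-2$ negative eigenvalues.

We do not know whether the bound in Theorem 2 is attained for the other values of $r\ge5$.

## References

1. Agrachev, A., Lerario, A. (2010): Systems of quadratic inequalities. arXiv:1012.5731
2. Agrachev, A.A., Sachkov, Yu.L. (2004): *Control Theory from the Geometric Viewpoint*. Springer, Berlin
3. Ai, W., Liang, W., Yuan, J. (2025): On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints. Math. Program. **211**, 5–48
4. Chen, X., Yuan, Y. (1999): A note on quadratic forms. Math. Program. **86**, 187–197
5. Haeser, G. (2017): An extension of Yuan's lemma and its applications in optimization. arXiv:1704.01109
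6. Hoang, N.T., Nguyen, Q.H. (2026): Hidden convexity of the joint range of three quadratic forms and applications. arXiv:2610.30706
7. Kaplan, J.L., Yorke, J.A. (1979): Nonassociative, real algebras and quadratic differential equations. Nonlinear Anal. **3**, 49–51
8. McShane, E.J. (1973): The Lagrange multiplier rule. Am. Math. Mon. **80**, 922–925
9. Milnor, J.W. (1965): *Topology from the Differentiable Viewpoint*. University Press of Virginia, Charlottesville
10. Peng, J., Yuan, Y. (1997): Optimality conditions for the minimization of a quadratic with two quadratic constraints. SIAM J. Optim. **7**, 579–594
11. Song, M., Xia, Y. (2021): Polyak's convexity theorem, Yuan's lemma and S-lemma: extensions and applications. arXiv:2108.08517
12. Yuan, Y. (1990): On a subproblem of trust region algorithms for constrained optimization. Math. Program. **47**, 53–63
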